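## A DECISION THEOREM FOR INVERSES OF POLYHEDRAL SET-VALUED MAPS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Let $F$ be a set-valued map from $\mathbf R^n$ to $\mathbf R^m$ whose graph is a finite union of rational polyhedra, with $0\in F(0)$. We prove that a game on a finite graph decides whether $F^{-1}$ has a closed-valued pseudo-Lipschitz selection around $(0,0)$. The existence of a single-valued Lipschitz selection is decidable if $m\le 2$ and undecidable if $m,n\ge 3$. It is undecidable even for metrically regular piecewise linear functions from $\mathbf R^9$ to $\mathbf R^5$.

In this paper we determine which of four Lipschitz properties of the inverse of a polyhedral set-valued map can be tested by a finite procedure. Dontchev and Hager [8] showed that these properties are unaffected by linearization. For a finite system of smooth equations, inequalities and complementarity conditions, the linearization is a polyhedral map, and the question remains how to test it. Derivative criteria are known for two of the properties. We treat the other two, which concern selections. For one of them we give a necessary and sufficient condition that can be checked by an algorithm when the data are rational. For the other we prove that no algorithm exists once there are three equations and three unknowns.

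A set-valued map $A$ from $\mathbf R^m$ to $\mathbf R^n$ is *pseudo-Lipschitz* [2] around $(y_0,x_0)\in\operatorname{graph}A$ if, for some $\lambda$,
$$\operatorname{dist}(x,A(y'))\le\lambda|y-y'|$$
whenever $y,y'$ are near $y_0$ and $x\in A(y)$ is near $x_0$. We call $A$ *Lipschitz* if this holds for all $y,y'$ and all $x\in A(y)$. A map is metrically regular exactly when its inverse is pseudo-Lipschitz. The properties of $A$ around $(y_0,x_0)$ studied in [8] are the following.

(L1) There is a closed-valued map $S$, pseudo-Lipschitz around $(y_0,x_0)\in\operatorname{graph}S$, with $S(y)\subset A(y)$ for $y$ near $y_0$.

(L2) For some closed ball $U$ about $x_0$, the map $y\mapsto A(y)\cap U$ is closed-valued near $y_0$ and pseudo-Lipschitz around $(y_0,x_0)$.

(L3) There is a Lipschitz function $s$, defined near $y_0$, with $s(y_0)=x_0$ and $s(y)\in A(y)$.

(L4) For some closed ball $U$ about $x_0$, the map $y\mapsto A(y)\cap U$ is single-valued and Lipschitz near $y_0$.

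The theorem of [8] states that if $f$ has zero strict derivative at $x_0$, then $F^{-1}$ has (Li) around $(y_0,x_0)$ if and only if $(f+F)^{-1}$ has (Li) around $(y_0+f(x_0),x_0)$.

For maps with closed graph in finite dimensions, (L2) is characterized by the coderivative criterion of Mordukhovich [15] and by the graphical derivative criterion [9]. Property (L4) is characterized by means of the strict graphical derivative; see [11]. Selections are well understood when the values are convex. Fefferman and Shvartsman [12] proved a finiteness principle for this case, Shvartsman [19] gave algorithms in the plane, and Parusiński and Rainer [17] studied definable maps with affine values. The inverse of a nonsmooth map, however, seldom has convex values. Dontchev asked whether surjectivity of Clarke's generalized Jacobian is sufficient for a continuous selection (see [6]), and this was proved by Arutyunov, Izmailov and Zhukovskiy [1]. We know of no earlier necessary and sufficient test for (L1) or (L3) that applies to all polyhedral maps.

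A map is *polyhedral* if its graph is a finite union of closed convex polyhedra. It is *rational* if these are given by inequalities with rational coefficients, and the list of inequalities is then the input of our algorithms. *Piecewise linear* functions are understood to be continuous and positively homogeneous, with finitely many pieces. Our main result is

**Theorem** (decision). *Consider rational polyhedral maps $F$ from $\mathbf R^n$ to $\mathbf R^m$ with $0\in F(0)$, and the properties (Li) of $F^{-1}$ around $(0,0)$.*

- (i) *There is an algorithm that decides (L1) for all $m$ and $n$. The same is true of (L2) and (L4).*
- (ii) *There is an algorithm that decides (L3) for $m\le2$ and all $n$.*
- (iii) *For each fixed $m\ge3$ and $n\ge3$, no algorithm decides (L3).*
- (iv) *No algorithm decides (L3) for the single-valued piecewise linear functions $F:\mathbf R^9\to\mathbf R^5$ whose inverse is a Lipschitz set-valued map.*

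*Parts (iii) and (iv) remain true if (L3) is replaced by the existence of a continuous selection near $0$.*

The assertion about (L2) and (L4) is immediate from Tarski's theorem [20] and is included for comparison. The rest of the proof uses three lemmas. The first is the criterion for (L1), and it needs a normal form for $F$.

Near the origin, $\operatorname{graph}F^{-1}$ coincides with a finite union $X\subset\mathbf R^m\times\mathbf R^n$ of polyhedral cones. We triangulate the projection $\pi(y,x)=y$ in the usual way. The hyperplanes defining these cones, together with the coordinate hyperplanes, cut $\mathbf R^m\times\mathbf R^n$ into a fan. Choose a complete simplicial fan in $\mathbf R^m$ such that the projection of each cone of the first fan is a union of cones of the second. Intersect the cones of the first fan with the preimages of the cones of the second, and triangulate without adding rays. Every ray of the resulting fan is projected to $0$ or onto a ray of the fan in $\mathbf R^m$.

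Let $V$ consist of one generator for each ray of the fan in $\mathbf R^m$. Let $W$ consist of generators of the rays in $X$ with nonzero projection, scaled so that $\pi(W)\subset V$. We say that $w$ lies *over* $\pi(w)$. The subsets of $V$ that generate cones of the fan form a simplicial complex $L$. The subsets of $W$ that generate cones of the fan contained in $X$ form a simplicial complex $K$. Using the generators as coordinates, we identify $\mathbf R^m$ and a subset of $X$ with
$$|L|=\{\eta\in\mathbf R_+^V:\operatorname{supp}\eta\in L\}\quad\text{and}\quad |K|=\{\xi\in\mathbf R_+^W:\operatorname{supp}\xi\in K\}.$$
Then $(\pi\xi)_v$ is the sum of the $\xi_w$ with $w$ over $v$. We use the $\ell^1$ norm on $|K|$ and $|L|$. The coordinates are piecewise linear functions on the whole space, so these identifications are bi-Lipschitz. Deleting the coordinates of the rays projected to $0$ gives a Lipschitz retraction $R:X\to|K|$ with $\pi R=\pi$.

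The *game of $F$* is played by a driver and a follower. A *frame* is a sequence $(w_1,\dots,w_m)$ in $W$ such that the $v_l=\pi(w_l)$ are the vertices of a maximal simplex of $L$. The follower holds the vertices of a frame, and at times some spare vertices. *The vertices he holds must always form a simplex of $K$.* He begins by choosing a frame. The driver then takes a turn of depth $0$, under the following rules.

- In a *turn of depth $d$*, the driver makes *requests* $i$ with $d<i\le m$, each after the preceding one has been fulfilled. If $d>0$, she may end the turn instead of making another request; if $d=m$, she must do so.
- To fulfill request $m$, the follower replaces $w_m$ by a vertex over $v$. Here $v\ne v_m$ is the other vertex that completes $v_1,\dots,v_{m-1}$ to a maximal simplex of $L$.
- To fulfill a request $i<m$, the follower makes any number of steps and then interchanges $w_i$ and $w_{i+1}$.
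- In a *step at place $l$*, where $l\ge i$, he picks up a spare vertex $w'$ over $v_l$. The driver then takes a turn of depth $\max\{l,i+1\}$. When this turn ends, $w'$ replaces $w_l$.

The follower loses if he has no legal move, or if he makes infinitely many steps for a single request. Otherwise he wins. A turn of depth $d$ does not alter the places $1,\dots,d$.

A frame represents a parameter $\sum\eta_lv_l$ with $\eta_1\gg\dots\gg\eta_m$, together with the solution $\sum\eta_lw_l$. Moving the mass $\eta_l$ to another vertex at bounded speed takes a time of order $\eta_l$. During this time the smaller coordinates can change many times, which is why the turns are nested.

**Lemma 1** (game). *Let $F$ be polyhedral, not necessarily rational, with $0\in F(0)$. Then $F^{-1}$ has (L1) around $(0,0)$ if and only if the follower has a winning strategy.*

**Lemma 2** (words). *Let $\Pi$ be a finitely presented group. From each word $u$ in its generators one can compute a finite union $X_u\subset\mathbf R^3\times\mathbf R^3$ of rational polyhedral cones with the following property. If $u=1$ in $\Pi$, the map with graph $X_u$ has a piecewise linear selection. Otherwise it has no continuous selection on any neighborhood of $0$.*

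**Lemma 3** (folding). *There is a rational piecewise linear function $\Psi:[0,\infty)\times\mathbf R^2\to\mathbf R^2$ with $\Psi(0,z)=z$ such that*

- (a) *the functions $\Psi_t(s,z)=\Psi(t+|s|,z)$, $t\ge0$, from $\mathbf R^3$ to $\mathbf R^2$ have Lipschitz set-valued inverses with a common constant;*
- (b) *if $r(\cdot)$ and $z(\cdot)$ are continuous and $\Psi(r(\omega),z(\omega))=\omega$ for all $\omega$ near $0$, then $r(0)=0$.*

We also use the theorem of Büchi and Landweber [5]: *if a game is played on a finite directed graph, and the winner of a play depends only on the set of positions visited infinitely often, then one can compute which player has a winning strategy, and that player has one with finite memory.* The use of this theorem to decide whether a uniform bound exists comes from automata theory; see Bojańczyk [3]. The reduction of the word problem to the extension of a map over a disc is classical, and related undecidability results are given in [7, 13]. The device in Lemma 2 that involves only free groups is modelled on Mihailova's construction [14].

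We first deduce the theorem, and then prove the lemmas.

*Proof of Theorem.* (i) For rational $F$ the complexes $K$ and $L$ can be computed. A position of the game consists of the frame, the last move, and the list of unfulfilled requests with their current steps. The requests in this list increase strictly, so there are finitely many positions. The follower loses an infinite play exactly when, for some $i$, there are infinitely many steps for requests $i$ but only finitely many such requests. Hence the Büchi–Landweber theorem applies, and Lemma 1 decides (L1). Properties (L2) and (L4) are first-order sentences about real numbers, and so are decidable [20].

(ii) For $m=1$, (L3) holds exactly when there is a vertex over each of the two elements of $V$. Let $m=2$, and list $V$ in cyclic order as $v^1,\dots,v^p$. Consider the compact polyhedra
$$P_j=\{(a,b)\in|K|\times|K|:\ \pi a=v^j,\ \pi b=v^{j+1},\ a+b\in|K|\},$$
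where sums are taken in $\mathbf R^W$. We claim that (L3) holds if and only if there are components $C_j$ of $P_j$ such that, for all $j$ modulo $p$, the second projection of $C_{j-1}$ meets the first projection of $C_j$. This condition can be checked by an algorithm.

Given a selection, apply $R$, restrict to a small polygon $|\eta|=\rho$, and divide by $\rho$. Over $(1-t)v^j+tv^{j+1}$, $0<t<1$, the result has the form
$$(1-t)a(t)+tb(t),\tag{1}$$
where $(a(t),b(t))$ moves continuously in one component $C_j$. By compactness, the value over $v^j$ lies in both projections. Conversely, let $a_j$ lie in both. Choose a polygonal path $(a(t),b(t))$ in $C_j$ with $a(0)=a_j$ and $b(1)=a_{j+1}$. Then (1), extended by homogeneity, is a Lipschitz selection.

(iii) Let $\Pi$ be a finitely presented group with unsolvable word problem [4, 16]. For $m=n=3$, take $\operatorname{graph}F^{-1}=X_u$ and apply Lemma 2. For larger dimensions, let $F^{-1}$ ignore the additional parameters, and set the additional unknowns equal to $0$.

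(iv) Write $X_u$ as the union of the cones $\{\ell_{ab}\le0\text{ for all }b\}$, where the $\ell_{ab}$ are rational linear forms of norm at most $1$. The function $h=\min_a\max_b\max\{0,\ell_{ab}\}$ is piecewise linear and nonnegative, has Lipschitz constant $1$, and vanishes exactly on $X_u$. For $(y,x,s,z)\in\mathbf R^3\times\mathbf R^3\times\mathbf R\times\mathbf R^2$ put
$$F_u(y,x,s,z)=\bigl(y,\ \Psi(h(y,x)+|s|,z)\bigr).$$
Suppose that $F_u(y,x,s,z)=(y,\omega)$ and that $(y',\omega')$ is given. Replacing $y$ by $y'$ changes the second component by at most a constant times $|y-y'|$. By Lemma 3(a), a change of $(s,z)$ bounded by a constant times $|y-y'|+|\omega-\omega'|$ then brings this component to $\omega'$. Thus $F_u^{-1}$ is Lipschitz, with a constant independent of $u$.

If $u=1$, let $x(\cdot)$ be the selection in Lemma 2. Then $(y,\omega)\mapsto(y,x(y),0,\omega)$ is a piecewise linear selection of $F_u^{-1}$. Conversely, let $F_u^{-1}$ have a continuous selection near $0$, with $x$-component $x(y,\omega)$. Lemma 3(b), applied for each fixed $y$, gives $h(y,x(y,0))=0$. By Lemma 2, $u=1$. This proves (iv). In both (iii) and (iv) there is no continuous selection when $u\neq1$, which proves the last assertion.

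*Remark.* The theorem does not settle (L3) when $m\ge3$ and $n\le2$. Our test for (L1) depends on a linear triangulation, and we do not know whether (L1) is decidable for all semialgebraic maps.

*Proof of Lemma 1.* We first show that (L1) is equivalent to the existence of a nonempty closed set $S\subset|K|$ and a constant $\lambda\ge1$ such that
$$\text{for all }\xi\in S,\ \eta'\in|L|\text{ there is }\xi'\in S\text{ with }\pi\xi'=\eta',\quad|\xi'-\xi|\le\lambda|\eta'-\pi\xi|.\tag{2}$$
Such a set contains $0$ and gives the selection in (L1), because $|\xi|=|\pi\xi|$. Conversely, let $X_0\subset X$ be the contingent cone at the origin to the graph of a selection as in (L1). Let $(y,x)=\lim(y_k,x_k)/t_k$, with $(y_k,x_k)$ in that graph and $t_k\downarrow0$. Apply the pseudo-Lipschitz estimate to $y_k$ and $t_ky'$, and pass to a subsequence. This shows that $X_0$ is the graph of a Lipschitz map. The closure of $R(X_0)$ then satisfies (2).

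*Suppose that $S$ exists.* Let $\kappa$ be the number of elements of $W$, and put $\varepsilon=1/(30\kappa\lambda)$. The follower keeps an auxiliary point $\xi\in S$ whose projection $\eta$ has support $\{v_1,\dots,v_m\}$. We write $\eta_l$ for the coordinate at $v_l$. A vertex $w$ over $v_l$ is *heavy* if $\xi_w\ge\eta_l/\kappa$, and *light* if $\xi_w\le\eta_l/(2\kappa)$. There is always a heavy vertex over $v_l$. The follower starts with $\eta_l=\varepsilon^l$ and a frame of heavy vertices.

He answers requests by *motions* of $\eta$, each of which has a *rank*. For request $m$ there is one motion, of rank $m$. He replaces the mass $\eta_m$ at $v_m$ by the mass $\eta_m/2$ at the new vertex, changes $\xi$ according to (2), and takes a heavy vertex as the new $w_m$.

For a request $i<m$, he halves $\eta_m,\eta_{m-1},\dots,\eta_i$ in this order; the halving of $\eta_p$ has rank $p$. Next he exchanges the values of $\eta_i$ and $\eta_{i+1}$, a motion of rank $i$. Finally he interchanges $w_i$ and $w_{i+1}$, which puts the larger value back in place $i$. Each of these motions runs along a segment, and $\xi$ follows in $S$ at most $\lambda$ times as fast. This is possible by (2) and the Arzelà–Ascoli theorem. Such a motion, of rank $p$, is suspended whenever some $w_l$ with $l\ge p$ is light. The follower then makes a step at place $l$ with a heavy spare vertex. The driver's turn in this step does not affect the coordinates being moved, so the motion can be resumed afterwards.

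Because of the order of the halvings, $\eta_{l+1}\le\varepsilon\eta_l$ at all times, except for the two places of an unfinished exchange. During an exchange of rank $i$, these two values stay between their initial values, and all intervening motions have rank at least $i+2$. Apart from this, the value in each place can only decrease. A halving of rank $p$ has length $\eta_p/2$. An exchange of rank $p$ has length at most $2\eta_p$ and follows a halving of that rank. The motion for request $m$ has length $3\eta_m/2$ and halves $\eta_m$.

Now consider a period in which only motions of rank greater than $l$ advance, and at whose start none of them is suspended. Summing geometric series, we see that the motions of rank $p$ in this period have total length at most $5$ times the initial value of $\eta_p$. Hence
$$\text{the distance travelled by }\eta\text{ in the period is at most }10\varepsilon\eta_l.\tag{3}$$
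For the same reason, $\eta$ and $\xi$ travel a finite distance in the whole play.

Let $w$ be held at place $l$. Consider the last moment at which $w$ was picked up or a motion of rank at most $l$ advanced. At that moment $\xi_w\ge\eta_l/(2\kappa)$, and (3) applies to the time since then. Therefore
$$\xi_w\ge\eta_l/(2\kappa)-10\lambda\varepsilon\eta_l>0.$$
Thus all held vertices belong to $\operatorname{supp}\xi\in K$, and every move of the follower is legal.

Suppose that he makes infinitely many steps for one request. Infinitely many of them occur in one motion. Let $l$ be the least place that is used infinitely often in that motion. Eventually all the driver's turns have depth at least $l$, so $\eta_l$ is bounded away from $0$. Between consecutive steps at place $l$, the vertex picked up passes from heavy to light. This contradicts the finiteness of the distance travelled. Hence the follower wins.

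*Suppose now that the follower wins.* Fix a winning strategy with finite memory. There is an $N$ such that it makes at most $N$ steps for any request. Indeed, otherwise the same position and memory state would occur at the start of two steps for one request, and the driver could repeat the intervening moves forever.

A *course* is a polygonal path $\eta(t)$, $t\ge0$, of unit speed in $|L|$, together with a maximal simplex $\tau(t)\supset\operatorname{supp}\eta(t)$. We require that it start at $v_1+\dots+v_m$, for the initial frame, that it always have at least $m-1$ positive coordinates, and that $\tau$ change finitely often in bounded time. We let a course generate the driver's moves, in such a way that $\{v_1,\dots,v_m\}=\tau(t)$. As before, $\eta_l$ is the coordinate at $v_l$. Fix a small $\delta>0$ and define two procedures.

- $\mathrm{Wait}(d,T)$. If $d=m$, let time $T$ pass. If $d=m-1$, let time $T$ pass, making request $m$ at each change of $\tau$. If $d\le m-2$, repeat $\mathrm{Round}(d)$ until at least time $T$ has passed.
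- $\mathrm{Round}(d)$. Let $\rho=\max_{l>d}\eta_l$ be attained at place $p$. Make the requests $p-1,p-2,\dots,d+1$. When the follower makes a step at place $l$ for request $i$, use $\mathrm{Wait}(\max\{l,i+1\},\delta\eta_l)$ as the driver's turn. Finally perform $\mathrm{Wait}(d+1,\delta\rho)$.

All moves are instantaneous, and a change of $\tau$ at time $t$ is dealt with when time starts to run on from $t$. The whole play is $\mathrm{Wait}(0,\infty)$. The procedures with index $d$ make only requests greater than $d$, so they obey the rules.

Call the frame *$c$-ordered after $d$* if $\eta_{l'}\le c\eta_l$ whenever $d<l<l'$. We prove the following statement by downward induction on $d$.

(∗) *For each $c\ge2$ there is a $C$, independent of $\delta$ and of the course, with the following property for all small $\delta$. Let $\mathrm{Wait}(d,T)$ start from a frame that is $c$-ordered after $d$, and put $\rho=\max_{l>d}\eta_l$, with $\rho=0$ if $d=m$. As long as $\eta_1,\dots,\eta_d$ stay positive, the procedure is well defined. It ends after a time between $T$ and $T+C\delta(\rho+T)$, in a frame that is $2$-ordered after $d$.*

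This is clear for $d\ge m-1$. Let $d\le m-2$ and consider one round, in which the maximum $\rho$ is attained at the vertex $v^*$. The requests $p-1,\dots,d+1$ involve at most $mN$ steps. We show that, after $k$ of these steps, the frame is $c_k$-ordered after $d$, where $c_k=2^kc$, and the elapsed time is $O(\delta\rho)$. For small $\delta$, this bound on the time implies that the coordinate at $v^*$ is at least half of every coordinate after place $d$. Hence the interchanges, which move $v^*$ forward, preserve the ordering.

Consider the next step, at place $l$ for request $i$, and put $d'=\max\{l,i+1\}$. If $\eta_l=0$, then $l=m$, because at most one coordinate vanishes, and the step takes no time. Otherwise
$$\eta_j\ge\eta_l/c_k\quad(d<j\le d'),\qquad \eta_j\le c_k\eta_l\quad(j>d').$$
These inequalities follow from the ordering and from the fact that $v^*$ is in place $i+1$. By (∗) for $d'$, the step takes time $O(\delta\eta_l)$. For small $\delta$ this is at most $\eta_j/3$ for each $j$ with $d<j\le d'$, so these coordinates stay positive. At the end of the step, the value in such a place $j$ is at least $2\eta_j/3$, and every later value is at most $(c_k+1/3)\eta_j$. The frame is also $2$-ordered after $d'$. Hence it is $2c_k$-ordered after $d$, as claimed.

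The final $\mathrm{Wait}(d+1,\delta\rho)$ takes time $O(\delta\rho)$ and leaves the frame $2$-ordered after $d+1$. Since $v^*$ is in place $d+1$, the frame is $2$-ordered after $d$. Thus a round takes a time between $\delta\rho$ and $C\delta\rho$. Now $\rho$ is the maximum of at least two coordinates, so it is bounded away from $0$ on bounded time intervals. Finitely many rounds therefore fill the time $T$. Since $\rho$ grows at most at unit rate, (∗) follows.

Fix $\delta$ so that (∗) holds for $d=0$ and $c=2$. We lift the course by putting the mass $\eta_l(t)$ at $w_l$. During a step at place $l$, we put a fraction of this mass at the spare vertex. The fraction rises linearly from $0$ to $1$ during the time $T=\delta\eta_l$ fixed at the start of the step, and then stays equal to $1$. This defines a continuous path $\xi(t)\in|K|$ with $\pi\xi(t)=\eta(t)$. Since $\eta_l$ at most doubles during the step, the speed of $\xi$ is at most $1+4m/\delta$. Moreover, $\xi(t)$ depends only on the course up to time $t$.

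Let $S$ be the closure of the set of all points $\xi(t)$, for all courses and all $t$. For $\eta'$ outside finitely many hyperplanes, a course can be continued from $\eta(t)$ along the straight segment in $\mathbf R^m$ that leads to $\eta'$. The length of this segment in $|L|$ is at most a constant times $|\eta'-\eta(t)|$. Passing to limits gives (2). This proves the lemma.

*Proof of Lemma 2.* Let $\Pi$ have generators $a_1,\dots,a_k$ and relators $r_1,\dots,r_l$. Let $D$ be a closed rectangle with $k$ open square holes, having $0$ in its interior. We identify $D$ with $D\times\{0\}\subset\mathbf R^3$, and its fundamental group with the free group on the $a_i$. Choose a polygonal path $p:[0,l]\to D$ which vanishes exactly at the integers and represents $r_j$ on $[j-1,j]$. All data are taken to be rational. Put
$$I=\{0\}\times[0,l],\qquad P=\{(p(t),t):0\le t\le l\}.$$
For each maximal interval on which $p$ is affine, form the convex hull of the corresponding segments of $I$ and $P$. Let $E$ be the union of these hulls. It contracts horizontally onto $I$, and it meets $D$ only at $0$. Define
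$$A_1=D\cup E,\qquad A_2=D\cup I\cup P,\qquad A_3=D\times[0,l].$$
Then $A_2\subset A_1\cap A_3$. The fundamental group of $A_2$ is free on the $a_i$ and on loops $b_1,\dots,b_l$. Here $b_j$ goes up $I$ to height $j-1$, follows $P$ to height $j$, and returns along $I$.

The vertical projection $\alpha:A_3\to D$ is a homotopy equivalence and takes $b_j$ to $r_j$. The retraction $\beta:A_1\to D$ which collapses $E$ to $0$ takes $b_j$ to $1$. Both maps fix the $a_i$. Hence they induce the same homomorphism from the fundamental group of $A_2$ to $\Pi$.

Let $B$ be the boundary of the box $[-1,1]^2\times[-2,2]$, and let $J$ be the boundary of $[-1,1]^2$. Choose a polygonal loop $\gamma:J\to D$ representing $u$. Over five closed parts of $B$ we place the following sets.

| Part of $B$ | Set placed over its points |
|---|---|
| bottom face | $A_1$ |
| $J\times[-2,0]$ | $A_2$ |
| $J\times[0,1]$ | $A_3$ |
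| $J\times[1,2]$ | $\{\gamma(\theta)\}$ over $(\theta,t)$ |
| top face | the convex hull of $D$ |

The union of the five graphs is a compact polyhedron in $B\times\mathbf R^3$. Let $X_u$ be the cone that it generates.

Suppose that there is a continuous selection near $0$. After scaling we have one on $B$. By continuity, on each closed part it takes values in the set assigned to that part. Its restriction to $J\times\{0\}$ is therefore a loop $\nu$ in $A_2$ which is contractible in $A_1$ and freely homotopic to $\gamma$ in $A_3$. Thus $\beta\nu$ is trivial and $\alpha\nu$ is conjugate to $u$. It follows that $u=1$ in $\Pi$.

Conversely, let $u=\prod g_ir_{j_i}^{\pm1}g_i^{-1}$ in the free group. Let $\nu$ be a polygonal loop in $A_2$ representing $\prod g_ib_{j_i}^{\pm1}g_i^{-1}$. This loop is contractible in $A_1$, because each $b_j$ lies in $E$. It is also homotopic to $\gamma$ in $A_3$. On the five parts use, respectively, a contraction of $\nu$, the loop $\nu$, a homotopy from $\nu$ to $\gamma$, the loop $\gamma$, and a contraction of $\gamma$. All of these can be taken piecewise affine. Extension by homogeneity gives a piecewise linear selection.

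*Proof of Lemma 3.* We identify $\mathbf R^2$ with $\mathbf C$ and put $Q=[-7,7]^2$. The rational function $q(z)=z^3/(z-1)^2$ has finite critical values $0$ and $27/4$, both interior to $Q$. It has a double pole at $1$ and a simple pole at $\infty$. Consequently $q^{-1}(Q)$ is an annulus. One of its boundary circles covers $\partial Q$ once, and the other, $\Gamma$, covers it twice.

Lift to this annulus a fine rational triangulation of $Q$ which has the critical values among its vertices. Attach a cone to $\Gamma$, and map it conically onto $Q$, with the vertex going to $0$. We obtain a triangulated disc and a simplexwise affine map from it to $Q$ which is bijective on the boundary. Identify the disc with $Q$ by a piecewise affine homeomorphism, with rational vertices, that agrees with this map on the boundary. Extending the map by the identity outside $Q$ gives a rational piecewise affine map $g:\mathbf R^2\to\mathbf R^2$ with three properties.

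- It has exactly two zeros, where its local degrees have absolute values $3$ and $2$.
- It is open at every point not on $\Gamma$.
- For $z\in\Gamma$ we have $g(z)\in\partial Q$, and the image of every neighborhood of $z$ contains a relative neighborhood of $g(z)$ in $Q$.

Put $\Psi(r,z)=rg(z/r)$ for $r>0$, and $\Psi(0,z)=z$. Since $g$ is the identity outside $Q$, this function is piecewise linear.

To prove (a), we check that $\Psi_1$ is open. Let $r=1+|s|$. If $z/r\notin\Gamma$, it suffices to vary $z$. If $z/r\in\Gamma$, we can also increase $|s|$. This gives the values $c\Psi(r,z')$ for all $z'$ near $z$ and all $c\ge1$ near $1$. By the third property, these values fill a neighborhood of $\Psi(r,z)$.

Near each point, $\Psi_1$ is a translate of one of finitely many homogeneous maps, each open at $0$. So there is a $\lambda$ such that, for every point $p$, each $\omega$ near $\Psi_1(p)$ has a preimage within $\lambda|\omega-\Psi_1(p)|$ of $p$. The same then holds for every $\omega$. Indeed, the points of the segment from $\Psi_1(p)$ to $\omega$ for which it holds form a closed set. By the local statement, the last of them is $\omega$. The maps $\Psi_t(p)=t\Psi_1(p/t)$, $t>0$, have the same constant, and $\Psi_0$ is a projection.

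For (b), suppose that $r(0)>0$. Then $\zeta(\omega)=z(\omega)/r(\omega)$ is continuous near $0$ and satisfies $g(\zeta(\omega))=\omega/r(\omega)$. As $\omega$ describes a small circle, $g(\zeta(\omega))$ winds once around $0$. But this winding number is a multiple of the local degree of $g$ at its zero $\zeta(0)$. This contradiction completes the proof.

We now relate the theorem to the known inverse mapping criteria. By [8], the game applies to nonlinear systems as well.

**Corollary 1.** *Let $\phi:\mathbf R^n\to\mathbf R^m$ be strictly differentiable at $x_0$, let $G$ be polyhedral, and let $y_0\in\phi(x_0)+G(x_0)$. Then $(\phi+G)^{-1}$ has (L1) around $(y_0,x_0)$ if and only if the follower wins the game of*
$$F(x)=\phi(x_0)+\nabla\phi(x_0)x+G(x_0+x)-y_0.$$

*Proof.* The difference between $\phi$ and its linearization has zero strict derivative at $x_0$. Apply [8] and Lemma 1.

Coderivatives, graphical derivatives and generalized Jacobians are defined from the graph of a map by quantifying over finitely many real variables. The next corollary shows that no condition of this form can characterize (L3) in the way that the criteria in [9, 15] characterize (L2).

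**Corollary 2.** *No first-order sentence in the language of ordered fields, with an additional predicate for $\operatorname{graph}F$, is equivalent to (L3) for all the functions in part (iv) of the theorem.*

*Proof.* Substitute the defining inequalities for the predicate. Tarski's algorithm [20] would then decide (L3).

Nor can the Lipschitz constant of a selection be estimated from the data.

**Corollary 3.** *The functions $F_u$ and their set-valued inverses are Lipschitz with a constant independent of $u$. However, there is no computable function $\lambda(u)$ such that, whenever $F_u^{-1}$ has (L3), it has (L3) with constant $\lambda(u)$.*

*Proof.* The first assertion follows from the proof of (iv). Suppose that $\lambda(u)$ exists. If $u=1$, then by homogeneity every finite set of rational points containing $0$ carries a selection $s$ with $s(0)=0$ and constant $\lambda(u)$. If $u\ne1$, some such set carries none, since otherwise a diagonal argument would produce a Lipschitz selection on $\mathbf R^5$. Each finite set can be tested by [20]. The nontrivial words would therefore be recursively enumerable, as the trivial words are, and the word problem would be solvable.

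We end with the variational inequality
$$y\in\phi(x)+N_\Omega(x),\tag{4}$$
where $\Omega\subset\mathbf R^n$ is a convex polyhedron and $N_\Omega$ is its normal cone map. Dontchev and Rockafellar [10] proved that, for affine $\phi$, the solution map of (4) has (L2) if and only if it has (L4). The weakest of the four properties already suffices.

**Corollary 4.** *Let $x_0$ solve (4) for $y=y_0$, and let $\phi:\mathbf R^n\to\mathbf R^n$ be strictly differentiable at $x_0$. Then (L1), (L2), (L3) and (L4) are equivalent for the solution map of (4) around $(y_0,x_0)$.*

*Proof.* By [8] we may assume that $\phi$ is affine. By [10] it is enough to deduce (L2) from (L1). As in Robinson [18], the graph of the solution map is parametrized by $z=x+y-\phi(x)\in\mathbf R^n$, with $x$ the projection of $z$ onto $\Omega$. Hence the cone $X$ at the reference point is linearly equivalent, with $y$ preserved, to the graph $y=H(z)$ of a piecewise linear function $H:\mathbf R^n\to\mathbf R^n$. The cone $X_0$ in the proof of Lemma 1 corresponds to a nonempty closed set $Z\subset\mathbf R^n$ such that $H^{-1}(\cdot)\cap Z$ is Lipschitz.

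Take a complete simplicial fan on whose cones $H$ is linear. Since $H(Z)=\mathbf R^n$, the set $Z$ meets the interior of a maximal cone $C$ on which $H$ is nonsingular. The Lipschitz property and the injectivity of $H$ on $C$ imply that $Z\cap\operatorname{int}C$ is open. Hence $C\subset Z$.

Let $C'$ be an adjacent maximal cone, and let $p$ be relatively interior to the common facet. The points near $H(p)$ on the side of the image of this facet opposite to $H(C)$ have preimages in $Z\cap\operatorname{int}C'$. Thus $H$ is nonsingular on $C'$, and $C'\subset Z$. It follows that $Z=\mathbf R^n$. Therefore $X=X_0$, which gives (L2).

The situation changes when the right side of (4) depends on only three parameters.

**Corollary 5.** *No algorithm decides, from rational matrices $A$ and $B$, whether the solution map of*
$$By\in Az+N_\Omega(z),\qquad y\in\mathbf R^3,\quad\Omega=\mathbf R^3\times\mathbf R^k_+,$$
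*has (L3) around $(0,0)$. Here $k$ is part of the input.*

*Proof.* Let $h$ be the function in the proof of (iv). Expressing maxima and minima through positive parts, we can write $h$ as a linear form in $y$, $x$ and auxiliary variables
$$t_j=\max\{0,\ell_j(y,x,t_1,\dots,t_{j-1})\},\qquad j=1,\dots,k,$$
where the $\ell_j$ are linear. The $j$th of these equations is equivalent to $0\in t_j-\ell_j+N_{\mathbf R_+}(t_j)$. Adjoin the linear equation $h=0$ and two zero rows. This gives a variational inequality of the stated form in $z=(x,t)$. Its solutions are the points $(x,t(y,x))$ with $(y,x)\in X_u$, where $t(\cdot,\cdot)$ is piecewise linear. Now apply Lemma 2.
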